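\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbf{e}}
\newcommand{\TPS}{\mathrm{TPS}}

\title{Thresholds for Maximin Shares with Inverse Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an inverse externality, an agent loses from the goods that others receive, or gains from the chores that others perform. Mishra, Padala and Gujar showed that the maximin share (MMS) may then have no multiplicative approximation. We determine how far this impossibility extends for $n$ additive agents whose total externality is $\lambda$ times their total direct value in magnitude. For chores and $n\ge 18$, it holds on an interval from $\lambda=1/(n-1)$ to $\lambda=3/(2n)-\Theta(n^{-3/2})$. For goods and $n\ge5$, when no single good adds more utility than a $1/n$ fraction of what all goods add, it holds for $1/(2n-4)<\lambda\le 1/(n-1)$. Outside the closures of these intervals, a positive approximation always exists.

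Both results come from new thresholds for fair division without externalities. An exact MMS allocation of additive chores exists whenever every agent's total cost is at most $2n/3+\sqrt n/900$ times her MMS, and it can fail to exist at $2n/3+\sqrt n+1$ (for $n\ge18$). With $t\ge 2$ types of agents, the second term has order $n/t+\sqrt n$. For additive goods and $n\ge 5$, every agent can receive the smaller of her MMS and $n/(2n-3)$ of her truncated proportional share, and this fraction is optimal.
\end{abstract}

\noindent\textbf{Keywords:} Fair Division $\cdot$ Maximin Share $\cdot$ Externalities $\cdot$ Lower Bounds

\section{Introduction}

We study the division of indivisible items among $n$ agents who also care about the items they do not get. A firm is harmed when a licence goes to a competitor. A member of a team benefits when a colleague completes a task. Mishra, Padala and Gujar~\cite{MPG} model such situations by \emph{2-D valuations}, in which an agent has a value $v$ for receiving an item and a value $v'$ for its going to anyone else. The externality is \emph{inverse} when $v$ and $v'$ have opposite signs. Valuations without externalities are called 1-D.

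\smallskip
\noindent\textbf{Fairness Notions.}
The maximin share (MMS) of an agent is the utility she can secure by splitting the items into $n$ bundles and taking the worst one~\cite{Budish}. In 1-D, additive agents cannot always receive their MMS, but they can receive a constant-factor approximation of it. Theorem~2 of~\cite{MPG} shows that inverse externalities can rule out every such approximation.

That theorem rests on two instances with three agents. In both, the ratio $\lambda=|v'_i(M)|/|v_i(M)|$, where $M$ is the set of all items, is tuned to be almost exactly $1/(n-1)$. We call $\lambda$ the \emph{strength} of the externality. The tuning is needed because the underlying 1-D instances have MMS equal to the proportional share. This leaves open whether the impossibility is confined to one critical strength. We show that it extends over an interval of strengths, and we locate both ends.

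\paragraph{Our Approach.}
The transformation of~\cite{MPG} turns the question into one about 1-D valuations: \emph{how far from the proportional share can the MMS be in an instance that has no MMS allocation?} An agent whose MMS is far from her proportional share has much unused room in her MMS partition, so one expects her to be easy to satisfy.

Our main construction shows that a third of the room can go unused without helping. It has $2n+O(\sqrt n)$ chores, each costing almost exactly one third of the MMS. Nearly all agents take a pair of chores, and the remaining chores must be split into $O(\sqrt n)$ triples. Every agent can split them acceptably, yet no choice of agents can share them. We then prove that every instance with this much unused room reduces to a small problem about triples, which shows that the order $\sqrt n$ is optimal. The argument for goods is shorter and gives an exact threshold.

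\smallskip
\noindent\textbf{Contributions.} All valuations are additive.
\begin{enumerate}
\item For $n\ge18$ agents of at most $t$ types, $2\le t\le n$, the threshold on the ratio of total cost to MMS that guarantees an MMS allocation of chores is $2n/3+\Theta(n/t+\sqrt n)$ (Theorem~\ref{thm:chores}). This locates the strengths at which the impossibility of~\cite{MPG} holds for chores (Theorem~\ref{thm:chorewindow}).
\item For $n\ge5$ agents and goods, we guarantee each agent the smaller of her MMS and $n/(2n-3)$ of her truncated proportional share. No larger fraction is possible (Theorem~\ref{thm:goods}).
\item For $n\ge5$ and goods, none of which adds more than a $1/n$ fraction of the utility added by all goods, the impossibility holds for $1/(2n-4)<\lambda\le1/(n-1)$. A positive approximation exists outside the closure of this interval (Theorem~\ref{thm:goodwindow}).
\end{enumerate}

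\subsection*{Related Work}
Seddighin et al.~\cite{SSG} extend the MMS to positive externalities. Aziz et al.~\cite{ASSW} study envy and proportionality under general additive externalities, and Connor et al.~\cite{CDNS} determine the order of the best relaxation of envy-freeness there. The 1-D literature closest to our results is the following.

\smallskip
\noindent\textit{Non-existence of MMS.}
The first counterexamples are due to Kurokawa et al.~\cite{KPW} for goods and Aziz et al.~\cite{ARSW} for chores. Feige et al.~\cite{FST}, Ezra and Garbuz~\cite{EG}, and Feige and Grinberg~\cite{FGb} increase the unavoidable loss, while Lin et al.~\cite{LLTWZ} show that it vanishes as $n$ grows. These works measure by how much the MMS is missed. We measure how much unused room is compatible with missing it. The examples in~\cite{KPW,ARSW,FST,EG} have none, since their MMS equals the proportional share. We borrow their device of common weights with small corrections that depend on the agent.

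\smallskip
\noindent\textit{Few bundles and many agents.}
Hummel~\cite{Hummel} and Feige~\cite{Feige} treat instances with few items by reducing them to a small set of bundles whose recipients can be chosen from many agents. Feige and Grinberg~\cite{FGa} call this freedom agent redundancy. The example of~\cite{EG} resists it using bundles of $\Theta(\log n)$ items, whereas our bound for chores needs triples. The problem is a relative of rainbow matchings. Pohoata et al.~\cite{PSZ} show that $\Theta(k^3)$ matchings of size $k$ are needed to force a rainbow matching of size $k$ in a $3$-uniform hypergraph. For triples defined by additive costs, our proofs give order $k^2$ agents, and this is the source of the term $\sqrt n$.

\smallskip
\noindent\textit{Share guarantees.}
For chores we use the first-fit procedure of Huang and Lu~\cite{HL}, which is analysed further in~\cite{HS}. A routine analysis of it gives the leading term $2n/3$ of our existence bound. The second term and the matching examples are, to our knowledge, new. Ordinal guarantees such as those in~\cite{HSS} require spare bundles, which a small total cost does not provide. For goods, Babaioff et al.~\cite{BEF} introduce the truncated proportional share, of which the optimal guaranteed fraction is $n/(2n-1)$. Theorem~\ref{thm:goods} shows that capping each demand at the MMS raises this fraction only to $n/(2n-3)$.

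\section{Preliminaries}

Let $N=[n]$ be the agents and $M=[m]$ the items. An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles. Agents with the same valuation have the same \emph{type}.

\smallskip
\noindent\textbf{2-D Valuations.}
Agent $i$ has additive functions $v_i$ and $v'_i$, and her utility for a bundle $S$ is
\[
u_i(S)=v_i(S)+v'_i(M\setminus S).
\]
We consider only inverse externalities. In a \emph{goods} instance $v_i(g)\ge0\ge v'_i(g)$ for all $i$ and $g$. In a \emph{chores} instance $v_i(g)\le 0\le v'_i(g)$ for all $i$ and $g$.

\begin{definition}[Strength]
An instance has \emph{strength} $\lambda>0$ if $v'_i(M)=-\lambda v_i(M)\neq0$ for every agent $i$. It is \emph{uniform} if moreover $v'_i(g)=-\lambda v_i(g)$ for all $i$ and $g$.
\end{definition}

\begin{definition}[MMS and $\alpha$-MMS~\cite{Budish,MPG}]
The MMS of agent $i$ is $\mu_i=\max_A\min_{j}u_i(A_j)$. For $\alpha\in(0,1]$, an allocation is \emph{$\alpha$-MMS} if $u_i(A_i)\ge\alpha\mu_i$ whenever $\mu_i\ge0$, and $u_i(A_i)\ge\mu_i/\alpha$ whenever $\mu_i<0$.
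\end{definition}

\begin{definition}[Blocked instance]
An instance is \emph{blocked} if $\mu_i\ge0$ for all $i$, but every allocation gives some agent negative utility.
\end{definition}

A blocked instance has no $\alpha$-MMS allocation for any $\alpha$.

\smallskip
\noindent\textbf{1-D Valuations.}
We describe goods by nonnegative additive values $w_i$, with MMS $\mu_i^w=\max_A\min_j w_i(A_j)$. We describe chores by nonnegative additive costs $c_i$, with MMS $\mu^c_i=\min_A\max_j c_i(A_j)$.

\begin{definition}[Truncated proportional share~\cite{BEF}]
For goods, $\TPS_i$ is the largest $x$ with $\sum_g\min\{w_i(g),x\}=nx$.
\end{definition}

\begin{definition}[Counterexample]
Agent $i$ \emph{accepts} a bundle $S$ of goods if $w_i(S)\ge1$, and a bundle $S$ of chores if $c_i(S)\le1$. A 1-D profile is \emph{splittable} if every agent can partition $M$ into $n$ bundles that she accepts. It is \emph{solvable} if some allocation gives every agent a bundle that she accepts. A \emph{counterexample} is a splittable profile that is not solvable.
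\end{definition}

\begin{definition}[Load threshold]
The \emph{load} of a cost profile is $\max_i c_i(M)$. We write $L(n,t)$ for the infimum of the loads of counterexamples for chores with $n$ agents of at most $t$ types.
\end{definition}

\section{Reduction from Strength to Total Value}

The transformation of~\cite{MPG} sets $w_i=v_i-v'_i$, so that $u_i(S)=w_i(S)+v'_i(M)$. For chores we put $c_i=-w_i$. Multiplying an agent's 2-D valuation by a positive number affects neither $\alpha$-MMS nor being blocked, so we normalize $|v'_i(M)|=1$. Throughout,
\[
\kappa=1+1/\lambda .
\]

\begin{lemma}\label{lem:reduce}
A normalized instance of strength $\lambda$ has $|w_i(M)|=\kappa$ for all $i$, and it is blocked if and only if its 1-D profile is a counterexample. Conversely, every 1-D profile in which all totals equal $\kappa$ comes from a normalized uniform instance of strength $\lambda$.
\end{lemma}
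\begin{proof}
We have $|w_i(M)|=|v_i(M)|+|v'_i(M)|=\kappa$, and
\begin{equation}\label{eq:shift}
u_i(S)=w_i(S)-1\ \text{ for goods},\qquad u_i(S)=1-c_i(S)\ \text{ for chores}.
\end{equation}
Thus $u_i(S)\ge0$ exactly when $i$ accepts $S$, which proves the equivalence. For the converse, take $v_i=w_i/(1+\lambda)$ and $v'_i=-\lambda v_i$.
\end{proof}

\begin{lemma}\label{lem:open}
A counterexample remains one if all costs are multiplied by $1-\varepsilon$, or all values by $1+\varepsilon$, for small enough $\varepsilon>0$. Hence every counterexample for chores with at most $t$ types has load strictly greater than $L(n,t)$.
\end{lemma}
\begin{proof}
Accepted bundles stay accepted. Each rejection is a strict inequality, and there are finitely many of them.
\end{proof}

A profile is \emph{ordered} if every agent's values, or costs, are non-increasing in the index of the item. Sorting each agent's numbers preserves totals and splittability, and creates no new types. By the next lemma, our existence proofs may assume an ordered profile.

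\begin{lemma}[Bouveret and Lema\^{\i}tre~\cite{BL}; see~\cite{HL} for chores]\label{lem:order}
If the sorted profile is solvable, then so is the original profile.
\end{lemma}

\section{MMS for Chores with Positive Externality}

We first build counterexamples of small load. We then show that their load cannot be reduced much further, and translate both facts to 2-D.

\subsection{Non-existence at Small Load}

Fix integers $r\ge t\ge2$ and let $k=r+2t-1$. We construct $3k$ chores that can be split into acceptable triples in only $t$ ways, one for each type. Each way contains $r$ triples that all other types reject.

\begin{example}\label{ex:chores}
The \emph{core} consists of the $3k$ chores in Table~\ref{tab:labels}. Each has a label in $\mathbb Z^5$, whose unit vectors are $\e_0,\dots,\e_4$. A triple of core chores is \emph{balanced} if its labels sum to zero.

For $p\in\{0,\dots,t-1\}$, let $\mathcal P_p$ consist of the triples
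\begin{align*}
&\{z,s_p,s'_p\},\\
&\{b_l,a_l,s_{l-1}\}\ \text{ and }\ \{b'_l,a'_l,s'_{l-1}\} &&\text{for }1\le l\le p,\\
&\{b_l,a_{l+r},s_l\}\ \text{ and }\ \{b'_l,a'_{l+r},s'_l\} &&\text{for }p<l\le t-1,\\
&F^p_j=\{f_j,\,a_{p+j},\,a'_{p+r+1-j}\} &&\text{for }1\le j\le r.
\end{align*}
These $k$ triples are balanced and partition the core. In particular, the labels of all core chores sum to zero.
\end{example}

\begin{table}[ht]
\centering
\caption{Labels of the core chores}\label{tab:labels}
\smallskip
\begin{tabular}{lll}
\toprule
Chore & Range & Label\\
\midrule
$a_x$ & $1\le x\le r+t-1$ & $\e_1+x\,\e_0$\\
$a'_x$ & $1\le x\le r+t-1$ & $\e_2-x\,\e_0$\\
$s_l$ & $0\le l\le t-1$ & $\e_3-lr\,\e_0$\\
$s'_l$ & $0\le l\le t-1$ & $\e_4+lr\,\e_0$\\
\midrule
$f_j$ & $1\le j\le r$ & $-\e_1-\e_2+(r+1-2j)\,\e_0$\\
$b_l$ & $1\le l\le t-1$ & $-\e_1-\e_3+((l-1)r-l)\,\e_0$\\
$b'_l$ & $1\le l\le t-1$ & $-\e_2-\e_4-((l-1)r-l)\,\e_0$\\
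$z$ & & $-\e_3-\e_4$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:rigid}
The only partitions of the core into balanced triples are $\mathcal P_0,\dots,\mathcal P_{t-1}$.
\end{lemma}
\begin{proof}
Coordinates $1$ to $4$ of a label sum to $1$ in the upper half of the table and to $-2$ in the lower half. So a balanced triple has exactly one chore from the lower half, and this chore determines the rows of the other two. Coordinate $0$ then leaves the following triples.
\begin{itemize}
\item $\{z,s_h,s'_h\}$ for some $h$.
\item $\{f_j,a_x,a'_y\}$ with $x-y=2j-r-1$.
\item $\{b_l,a_x,s_h\}$ or $\{b'_l,a'_x,s'_h\}$ with $x=l+(h-l+1)r$. Since $1\le l<r$ and $1\le x<2r$, the pair $(x,h)$ is $(l,l-1)$ or $(l+r,l)$.
\end{itemize}

Consider a partition into balanced triples, and let $\{z,s_p,s'_p\}$ be the triple containing $z$. If $p\ge1$, then $b_p$ cannot use $s_p$, so it uses $a_p$ and $s_{p-1}$. Continuing downwards, $b_l$ uses $a_l$ and $s_{l-1}$ for every $l\le p$. In the same way, going upwards from $b_{p+1}$, the chore $b_l$ uses $a_{l+r}$ and $s_l$ for every $l>p$. The same holds for the primed chores.

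This leaves $f_1,\dots,f_r$ and the chores $a_x,a'_y$ with $p<x,y\le p+r$. Suppose that $F^p_r,\dots,F^p_{j+1}$ are known to be in the partition, which is vacuous for $j=r$. The unused indices satisfy $x\le p+j$ and $y\ge p+r+1-j$. The condition $x-y=2j-r-1$ forces equality in both, so $f_j$ lies in $F^p_j$. By downward induction on $j$, the partition is $\mathcal P_p$.
\end{proof}

\begin{lemma}\label{lem:chorecounter}
Let $k\le n\le t(r-1)$ and $0<\varepsilon<1/4$. There is a counterexample with $n$ agents of at most $t$ types and $2n+k$ chores, in which every cost is within $\varepsilon$ of $1/3$, and every agent has
\[
\mu^c_i=1\qquad\text{and}\qquad c_i(M)=\frac{2n+k}{3}+2(n-k)\varepsilon .
\]
\end{lemma}
\begin{proof}
\textbf{Corrections.} For each type $p\in\{0,\dots,t-1\}$, define
\[
\pi_p(a_x)=(x-p)^2,\qquad \pi_p(a'_y)=(p+r+1-y)^2,\qquad \pi_p(f_j)=-2j^2 .
\]
Let $\pi_p$ vanish on $z$ and on all $s_l,s'_l$. Choose $\pi_p(b_l)$ and $\pi_p(b'_l)$ so that $\pi_p$ sums to zero on their triples in $\mathcal P_p$. For any types $p$ and $q$,
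\begin{equation}\label{eq:square}
\pi_p(F^q_j)=(j+q-p)^2+(j+p-q)^2-2j^2=2(p-q)^2 .
\end{equation}
In particular, $\pi_p$ sums to zero on every triple of $\mathcal P_p$.

\smallskip
\noindent\textbf{Costs.} Choose a linear map $\mathbb Z^5\to\mathbb Z$ that is nonzero on the label sum of every unbalanced triple. This is possible because there are finitely many triples. Let $\varphi(g)$ be the image of the label of $g$. Take $K>\max_p\sum_g|\pi_p(g)|$ and $H>\max_{p,g}|K\varphi(g)+\pi_p(g)|$. The cost of a core chore $g$ to type $p$ is
\[
\frac13+\frac{\varepsilon}{3H}\bigl(K\varphi(g)+\pi_p(g)\bigr),
\]
which is within $\varepsilon/3$ of $1/3$. Add $2(n-k)$ \emph{fillers}, each of cost $1/3+\varepsilon$ to everyone. Assign types to the agents so that each type has at most $r-1$ agents.

For type $p$, every triple of $\mathcal P_p$ costs exactly $1$, and a pair of fillers costs less than $1$. So the profile is splittable and has the stated totals.

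\smallskip
\noindent\textbf{No solution.} Any four chores cost more than $1$, and so does any triple containing a filler. As there are $2n+k$ chores, a partition into $n$ bundles, each accepted by someone, has at least $k$ triples. These triples therefore partition the core. The core costs $k$ to every agent, which also shows that $\mu_i^c=1$.

A triple $S$ with $\varphi(S)\ge1$ is rejected by all agents, by the choice of $K$. Since $\varphi$ sums to zero on the core, all $k$ triples have $\varphi(S)=0$ and are balanced. By Lemma~\ref{lem:rigid} they form some $\mathcal P_q$. By~\eqref{eq:square}, only agents of type $q$ accept any of $F^q_1,\dots,F^q_r$. There are at most $r-1$ such agents, so the profile is not solvable.
\end{proof}

\subsection{Existence at Smaller Load}

We start from the first-fit procedure of~\cite{HL}, with a rule for choosing who receives each bag.

\begin{lemma}\label{lem:greedy}
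Consider an ordered counterexample for chores and a set $S\subseteq N$. There are an agent $j$, a chore $e$ and disjoint sets $B_1,\dots,B_n\subseteq[e-1]$ such that
\begin{enumerate}
\item[(i)] $c_j(e)\le1/3$, and $c_j(B_h)>1-c_j(e)$ for every $h$;
\item[(ii)] if $j\notin S$, then $c_j(M)>(2n+|S|)/3$.
\end{enumerate}
In particular, the load exceeds $(2n+1)/3$.
\end{lemma}
\begin{proof}
Perform $n$ rounds. In each round, start with an empty bag and scan the remaining chores by increasing index. Add a chore whenever some unserved agent accepts the enlarged bag. Give the final bag to an unserved agent who accepts it, choosing one outside $S$ if possible.

The profile is not solvable, so some chore $e$ is left over. Let $j$ be the agent served last, and let $B_h$ be the part of the $h$-th bag that precedes $e$. The chore $e$ was refused in every round, so $c_j(B_h)+c_j(e)>1$.

Call a chore \emph{big} if it costs $j$ more than $1/3$. We claim that after $h$ rounds, the remaining big chores can be partitioned into $n-h$ bundles that $j$ accepts. This holds for $h=0$. Suppose that a big chore remains at the start of a round. Then the first remaining chore $f$ is big, and it enters the bag. Its bundle in the partition has at most one other chore $g$. If this bundle is contained in the bag, we delete it. Otherwise $g$ was refused although $j$ accepts $\{f,g\}$, so the bag contains a chore $g'$ with $f<g'<g$. This chore is big and lies in another bundle. Replacing it there by $g$ keeps that bundle acceptable, and we delete $\{f,g'\}$. This proves the claim. For $h=n$ it says that $e$ is not big, which gives~(i).

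By~(i), every bag costs $j$ more than $2/3$. If $j\notin S$, she rejected each bag that went to an agent of $S$, and~(ii) follows. Finally, (i) gives $c_j(M)>n-(n-1)c_j(e)\ge(2n+1)/3$.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $d\ge1$ be an integer with $n\ge576d$, and suppose that $n\ge800d^2$ or $n\ge32td$. Then every splittable cost profile with at most $t$ types and load at most $2n/3+d$ is solvable.
\end{proposition}

The complete proof is in Appendix~\ref{app:exist}. It uses Lemma~\ref{lem:greedy} to show that almost every agent in a counterexample can arrange her costly chores into singletons and pairs, apart from a common core of $O(d)$ chores. The core can be shared once we have either $O(d^2)$ agents to choose from or $O(d)$ agents of one type.

\begin{theorem}\label{thm:chores}
Let $n\ge18$, $2\le t\le n$ and $\Lambda=\max\{n/t,\sqrt n\}$. Then
\[
\frac{2n}3+\frac{\Lambda}{900}\ \le\ L(n,t)\ \le\ \frac{2n}3+\Lambda+1 .
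\]
Moreover, among additive chore instances with $n$ agents of at most $t$ types, every instance with $c_i(M)\le(2n/3+\Lambda/900)\mu_i^c$ for all $i$ has an MMS allocation, and some instance with $c_i(M)\le(2n/3+\Lambda+1)\mu_i^c$ for all $i$ has none.
\end{theorem}
\begin{proof}
If $\Lambda<300$, the lower bound follows from Lemmas~\ref{lem:order} and~\ref{lem:greedy}. Otherwise let $d=\lfloor\Lambda/300\rfloor\ge\Lambda/600$. Then $n\ge2\Lambda\ge600d$. Also $n\ge800d^2$ if $\Lambda=\sqrt n$, and $n\ge32td$ if $\Lambda=n/t$. So Proposition~\ref{prop:exist} gives the lower bound. The existence statement follows from Lemma~\ref{lem:open} after dividing each $c_i$ by $\mu_i^c$. (If some $\mu_i^c$ is zero, that agent can take all chores.)

For the upper bound, let $t'=\min\{t,\lceil\sqrt{n/2}\,\rceil\}$ and $r=\lceil n/t'\rceil+1$. Since $n\ge18$, we have $2\le t'\le\sqrt n$. Hence $r\ge t'$, and clearly $n\le t'(r-1)$. The number $k=r+2t'-1$ satisfies
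\[
k\le\max\{n/t,\sqrt{2n}\}+\sqrt{2n}+3 .
\]
It follows that $k\le n/2+\sqrt{2n}+3\le n$ and that $k\le 2\sqrt2\,\Lambda+3<3\Lambda+3$. Now apply Lemma~\ref{lem:chorecounter} with $t'$ types and small $\varepsilon$.
\end{proof}

\subsection{$\alpha$-MMS for Chores in 2-D}

\begin{theorem}\label{thm:chorewindow}
Let $n\ge18$, $2\le t\le n$ and $L=L(n,t)$. Consider additive 2-D chore instances of strength $\lambda$ with $n$ agents of at most $t$ types.
\begin{enumerate}
\item[(a)] A blocked instance exists if and only if $\frac1{n-1}\le\lambda<\frac1{L-1}$. It can be chosen uniform, and with all $\mu_i>0$ if $\lambda\neq\frac1{n-1}$.
\item[(b)] If $\lambda<\frac1{n-1}$, every instance has an $\alpha$-MMS allocation with $\alpha=\frac{\kappa-n}{2\kappa-n}$.
\item[(c)] If $\lambda>\frac1{L-1}$, every instance has an $\alpha$-MMS allocation with $\alpha=\frac{1-\kappa/L}{1-\kappa/n}$.
\end{enumerate}
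\end{theorem}
\begin{proof}
Counterexamples exist, and by splittability and Lemma~\ref{lem:open} their loads lie in $(L,n]$. In particular $L<n$.

(a) The condition on $\lambda$ says that $L<\kappa\le n$, so it is necessary by Lemma~\ref{lem:reduce}. Suppose that it holds, and take a counterexample of load less than $\kappa$. By Lemma~\ref{lem:open}, we may assume that each type has a partition $(P_1,\dots,P_n)$ into bundles of cost less than $1$. Add $n$ chores, of which the $h$-th costs an agent $i$ of this type
\[
\bigl(1-c_i(P_h)\bigr)\,\frac{\kappa-c_i(M)}{n-c_i(M)} .
\]
All totals become $\kappa$. With its new chore, $P_h$ costs at most $1$, and less than $1$ if $\kappa<n$. Adding chores cannot make a profile solvable. Lemma~\ref{lem:reduce} now gives the required instance.

(b) Here $\mu_i^c\ge\kappa/n>1$, so $\mu_i=1-\mu_i^c<0$. Additive chores always admit an allocation with $c_i(A_i)\le2\mu_i^c$ for all $i$~\cite{ARSW}. By~\eqref{eq:shift}, it satisfies
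\[
u_i(A_i)\ \ge\ \frac{2\mu_i^c-1}{\mu_i^c-1}\,\mu_i\ \ge\ \frac{2\kappa-n}{\kappa-n}\,\mu_i .
\]

(c) Here $\kappa<L$. Dividing each $c_i$ by $\max\{\mu_i^c,\kappa/L\}$ gives a splittable profile of load at most $L$, which is solvable. So some allocation has $u_i(A_i)\ge\min\{\mu_i,1-\kappa/L\}$ for all $i$. It is $\alpha$-MMS because $\mu_i\le1-\kappa/n$.
\end{proof}

With no restriction on types, Theorem~\ref{thm:chores} places the upper end of the interval at $3/(2n)-\Theta(n^{-3/2})$. It also shows that this end is asymptotic to $3/(2n)$ only when the number of types grows.

\section{MMS for Goods with Negative Externality}

For goods we may use large bundles, and a core of three bundles is enough for any number of agents. As in~\cite{EG}, two of the bundles will be acceptable only to one and the same agent.

\subsection{Non-existence below Total Value $2n-3$}

\begin{example}\label{ex:goods}
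Let $n\ge3$ and $K=4n^2$. The core has three \emph{anchors} $o_1,o_2,o_3$ and, for each $j\in[n]$, goods $a_j,b_j,f_j$ with weights
\[
\gamma(a_j)=K+j,\qquad\gamma(b_j)=K^2-j,\qquad\gamma(f_j)=K^3+j .
\]
For every $j$, the core is partitioned by
\[
X_j=\{o_1,a_j,b_j\},\qquad Y_j=\{o_2,f_j\}\cup\{a_l:l\ne j\},\qquad Z_j=\{o_3\}\cup\{b_l,f_l:l\neq j\}.
\]
In each of these three sets, the total weight of the non-anchors does not depend on $j$. Fix a large integer $W$, and give the anchors weights greater than $W/2$ so that all three sets weigh $W$.

Let $\pi_i$ equal $1$ on $b_i$ and $f_i$, equal $-1$ on $o_1$ and $o_2$, and vanish elsewhere. For a parameter $\eta>0$, agent $i$ values a core good $g$ at
\[
w_i(g)=\frac{\eta}{4W}\bigl(4\gamma(g)+\pi_i(g)\bigr).
\]
She values each of $X_i,Y_i,Z_i$ at exactly $\eta$.
\end{example}

\begin{lemma}\label{lem:three}
In Example~\ref{ex:goods}, no three distinct agents can receive disjoint sets of core goods, each worth at least $\eta$ to its recipient.
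\end{lemma}
\begin{proof}
Weights are integers and $\pi_i(S)\le2$ for every set $S$. So each of the three sets would weigh at least $W$. They would then partition the core, weigh exactly $W$ each, and contain one anchor each.

A set with $n_a$ goods $a_l$, $n_b$ goods $b_l$ and $n_f$ goods $f_l$ weighs $n_aK+n_bK^2+n_fK^3+\rho$, where $|\rho|\le n(n+1)<K/2$. The three counts are less than $K$, so the weight determines them. Hence the set containing $o_1$ has one good $a_j$, one good $b_l$ and nothing else, and its weight forces $l=j$. The set containing $o_2$ has the other $n-1$ goods of the first kind and one good $f_l$, and its weight again forces $l=j$. So these sets are $X_j$ and $Y_j$. Every agent other than $j$ values both of them below $\eta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:goodcounter}
For $n\ge3$ and $\varepsilon>0$, there is a counterexample for goods in which $w_i(g)<1$ and $w_i(M)>2n-3-\varepsilon$ for all $i$ and $g$.
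\end{lemma}
\begin{proof}
Take $\eta<1/3$ in Example~\ref{ex:goods}, and add $2n-3$ fillers, each worth $1-\eta$ to everyone. Agent $i$ can add one filler to each of $X_i,Y_i,Z_i$ and pair the other fillers, so the profile is splittable. Every total equals $2n-3-(2n-6)\eta$, which is large enough for small $\eta$.

The whole core is worth $3\eta<1$, so in a solution every agent holds a filler. At least three agents then hold exactly one. Each of them needs core goods worth at least $\eta$, contradicting Lemma~\ref{lem:three}.
\end{proof}

\subsection{Existence at Total Value $2n-3$}

The next proof uses the reductions and bag filling of Garg et al.~\cite{GMT}, and keeps track of the total value that they leave.

\begin{proposition}\label{prop:goods}
Let $n\ge5$ and $\tau=2-3/n$. A splittable profile of goods is solvable if $\sum_g\min\{w_i(g),\tau\}\ge2n-3$ for every $i$.
\end{proposition}
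\begin{proof}
Truncate all values at $\tau\ge1$, which preserves splittability, and assume that the profile is ordered. We serve agents in three phases. During the first two, each of the $r$ unserved agents can partition the remaining goods into $r$ acceptable bundles. If $r$ drops to $2$ in these phases, cut-and-choose finishes the allocation. So we assume that it does not.

\smallskip
\noindent\textbf{Phase 1.} While some unserved agent accepts a single remaining good, give it to her. This affects only one bundle in the partition of each other agent. At the end, $n_1$ agents remain. Each values every remaining good below $1$, and all remaining goods together at $n_1\tau$ or more.

\smallskip
\noindent\textbf{Phase 2.} While one of the $r$ unserved agents accepts the pair formed by the $r$-th and $(r+1)$-th remaining goods, give it to her. In any other agent's partition, two of the first $r+1$ goods share a bundle. Exchanging them for this pair does not harm the other $r-1$ bundles, so the invariant is kept.

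Suppose that this phase ends with $r\ge3$ agents. For an unserved agent $i$, let $V_i$ be the value of all remaining goods and $x_i$ the value of the $(r+1)$-th. The $r$-th good is worth less than $1-x_i$ to her, so $x_i<1/2$. We claim that
\begin{equation}\label{eq:total}
V_i\ge r+(r-1)x_i .
\end{equation}
If $r=n_1$, then $n\ge5$ gives $\tau\ge\frac32-\frac1{2n}\ge\frac32-\frac1{2r}$, and so $V_i\ge r\tau\ge r+(r-1)/2$. If $r<n_1$, note that every good removed in Phase~2 comes after the current $r$-th good, and is therefore worth less than $1-x_i$. Since $n_1\tau\ge2n_1-3$,
\[
V_i\ge 2n_1-3-2(n_1-r)(1-x_i)\ge 2r-3+2x_i=r+(r-1)x_i+(r-3)(1-x_i).
\]
This proves~\eqref{eq:total}.

\smallskip
\noindent\textbf{Phase 3.} Put the first $r$ remaining goods in separate bags. Take the bags in turn. Add goods that are in no bag, one at a time, until some unserved agent accepts the current bag, and give it to her. Suppose that the goods run out while agent $i$ is unserved. At most $r-1$ bags have been given away, each worth less than $1+x_i$ to her. Every other bag is worth less than $1$ to her. This contradicts~\eqref{eq:total}. So all agents are served, and leftover goods can be assigned arbitrarily.
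\end{proof}

\begin{theorem}\label{thm:goods}
For $n\ge5$ additive agents and goods, there is always an allocation with
\[
w_i(A_i)\ge\min\Bigl\{\mu_i^w,\ \frac{n}{2n-3}\,\TPS_i\Bigr\}\qquad\text{for all }i .
\]
The statement is false for every fraction larger than $n/(2n-3)$.
\end{theorem}
\begin{proof}
Call the right-hand side the target of agent $i$. If all targets are zero, any allocation works. Otherwise, replace the valuation of each agent with target zero by that of an agent with a positive target, and scale all targets to $1$. The profile is splittable and $\TPS_i\ge\tau$. Hence
\[
\sum_g\min\{w_i(g),\tau\}\ge\frac{\tau}{\TPS_i}\sum_g\min\{w_i(g),\TPS_i\}=n\tau=2n-3,
\]
and Proposition~\ref{prop:goods} applies.

In Lemma~\ref{lem:goodcounter}, every good is worth less than $1\le w_i(M)/n$, so $\TPS_i=w_i(M)/n$. For any larger fraction and small enough $\varepsilon$, all targets are at least $1$, and they cannot all be met.
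\end{proof}

\subsection{$\alpha$-MMS for Goods in 2-D}

Receiving a good $g$ raises the utility of agent $i$ by $w_i(g)$. We call $g$ \emph{dominant} if $w_i(g)>w_i(M)/n$ for some $i$. In a uniform instance, this means $v_i(g)>v_i(M)/n$.

\begin{theorem}\label{thm:goodwindow}
Let $n\ge5$. Consider additive 2-D goods instances of strength $\lambda$ with $n$ agents and no dominant good.
\begin{enumerate}
\item[(a)] A blocked instance exists if and only if $\frac1{2n-4}<\lambda\le\frac1{n-1}$. It can be chosen uniform, and with all $\mu_i>0$ if $\lambda\ne\frac1{n-1}$.
\item[(b)] If $\lambda>\frac1{n-1}$, every allocation is $\alpha$-MMS with $\alpha=1-\kappa/n$.
\item[(c)] If $\lambda<\frac1{2n-4}$, every instance has an $\alpha$-MMS allocation with $\alpha=\frac{\kappa/(2n-3)-1}{\kappa/n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:shift}, we have $\mu_i\le\kappa/n-1$, and all utilities are at least $-1$. If $\kappa<n$, this proves~(b) and shows that no instance is blocked.

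Without dominant goods, $\TPS_i=\kappa/n$. So Theorem~\ref{thm:goods} gives an allocation with
\[
u_i(A_i)\ge\min\{\mu_i,\ \kappa/(2n-3)-1\}\qquad\text{for all }i .
\]
This proves~(c) and shows that no instance with $\kappa\ge2n-3$ is blocked.

It remains to treat $n\le\kappa<2n-3$, which is the interval in~(a). By Lemmas~\ref{lem:goodcounter} and~\ref{lem:open}, there is a counterexample in which all totals exceed $\kappa$, all goods are worth less than $1$, and each agent has a partition into $n$ bundles worth more than $1$. Scale down the values of agent $i$ within each of her bundles, so that its surplus over $1$ is multiplied by $(\kappa-n)/(w_i(M)-n)$. All totals become $\kappa$. Each bundle is still worth at least $1$, and more than $1$ if $\kappa>n$. Lowering values cannot make a profile solvable, and no good is dominant since $\kappa/n\ge1$. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

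\begin{remark}
The assumption on dominant goods is needed. Without it, a blocked uniform instance exists for every $n\ge4$ and every $0<\lambda\le1/(n-1)$. Take $\eta=1$ in Example~\ref{ex:goods}, and add $n-3$ goods, each worth $(\kappa-3)/(n-3)\ge1$ to everyone. This profile is splittable with totals $\kappa$. At least three agents receive none of the added goods, so it is not solvable by Lemma~\ref{lem:three}.
\end{remark}

\section{Conclusion}

The impossibility of approximating the MMS under inverse externalities holds over an interval of strengths. For additive agents and large $n$, the interval runs from about $1/n$ to about $3/(2n)$ for chores. For goods, none of them dominant, it runs from about $1/(2n)$ to about $1/n$. The factors $3/2$ and $1/2$ measure how far the MMS can be from the proportional share while exact MMS allocations still fail to exist.

We leave three questions open. (i) Does $(L(n,n)-2n/3)/\sqrt n$ converge, and to what? We have not optimized our constants. (ii) What replaces $2n-3$ for three and four agents? (iii) What is the best $\alpha$ outside the two intervals and at their open ends? At those ends we rule out blocked instances but give no bound on $\alpha$.

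\begin{thebibliography}{99}

\bibitem{MPG} S. Mishra, M. Padala, and S. Gujar. Fair allocation with special externalities. arXiv:2108.12806, 2021.

\bibitem{Budish} E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{SSG} M. Seddighin, H. Saleh, and M. Ghodsi. Externalities and fairness. In \emph{The World Wide Web Conference}, 2019.

\bibitem{ASSW} H. Aziz, W. Suksompong, Z. Sun, and T. Walsh. Fairness concepts for indivisible items with externalities. In \emph{AAAI}, 2023.

\bibitem{CDNS} F. Connor, M. Dupr\'e la Tour, V. V. Narayan, and \v{S}. Schierreich. Tight asymptotic bounds for fair division with externalities. arXiv:2601.13287, 2026.

\bibitem{KPW} D. Kurokawa, A. D. Procaccia, and J. Wang. Fair enough: Guaranteeing approximate maximin shares. \emph{Journal of the ACM}, 65(2), 2018.

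\bibitem{ARSW} H. Aziz, G. Rauchecker, G. Schryen, and T. Walsh. Algorithms for max-min share fair allocation of indivisible chores. In \emph{AAAI}, 2017.

\bibitem{FST} U. Feige, A. Sapir, and L. Tauber. A tight negative example for MMS fair allocations. In \emph{WINE}, 2021.

\bibitem{EG} T. Ezra and T. Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085, 2026.

\bibitem{FGb} U. Feige and V. Grinberg. Asymptotic inapproximability bounds for MMS allocations. arXiv:2612.06238, 2026.

\bibitem{LLTWZ} Z. Lin, S. Liu, B. Tao, X. Wu, and Y. Zhang. $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052, 2026.

\bibitem{Hummel} H. Hummel. On lower bounds for maximin share guarantees. In \emph{IJCAI}, 2023.

\bibitem{Feige} U. Feige. On MMS allocations with few items. arXiv:2610.06125, 2026.

\bibitem{FGa} U. Feige and V. Grinberg. Almost-MMS allocations with small agent redundancy. arXiv:2611.05360, 2026.

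\bibitem{PSZ} C. Pohoata, L. Sauermann, and D. Zakharov. Sharp bounds for rainbow matchings in hypergraphs. arXiv:2212.07580, 2022.

\bibitem{HL} X. Huang and P. Lu. An algorithmic framework for approximating maximin share allocation of chores. In \emph{EC}, 2021.

\bibitem{HS} X. Huang and E. Segal-Halevi. A reduction from chores allocation to job scheduling. In \emph{EC}, 2023.

\bibitem{HSS} H. Hosseini, A. Searns, and E. Segal-Halevi. Ordinal maximin share approximation for chores. In \emph{AAMAS}, 2022.

\bibitem{BEF} M. Babaioff, T. Ezra, and U. Feige. On best-of-both-worlds fair-share allocations. In \emph{WINE}, 2022.

\bibitem{BL} S. Bouveret and M. Lema\^{\i}tre. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. \emph{Autonomous Agents and Multi-Agent Systems}, 30(2):259--290, 2016.

\bibitem{GMT} J. Garg, P. McGlaughlin, and S. Taki. Approximating maximin share allocations. In \emph{SOSA}, 2019.

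\end{thebibliography}

\section*{Appendix}
\appendix

\section{Complete Proof of Proposition~\ref{prop:exist}}\label{app:exist}

Suppose that the proposition fails. By Lemma~\ref{lem:order}, there is an ordered counterexample with at most $t$ types and load at most $2n/3+d$. We will construct a solution for it. Define
\begin{equation}\label{eq:theta}
\theta=1-\frac{2n/3+d}{n-26d}=\frac13-\frac{55d}{3(n-26d)} .
\end{equation}
Since $n\ge576d$, we have $3/10\le\theta<1/3-d/n$.

For agent $i$, a chore is \emph{small} if it costs at most $\theta$, \emph{medium} if its cost lies in $(\theta,1/2]$, and \emph{large} if it costs more than $1/2$. Its \emph{weight} $\omega_i$ is $0$, $1$ or $2$, respectively. Let $m_i$ be the number of chores that are not small for $i$, and $h_i$ the number that are large. Thus $\omega_i(M)=m_i+h_i$. We call agent $i$ \emph{regular} if
\[
m_i>n,\qquad c_i(M\setminus[m_i])<d,\qquad m_i+h_i\le2n+8d .
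\]

\begin{lemma}\label{lem:regular}
Fewer than $3d$ agents are irregular.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:greedy} with $S$ the set of irregular agents. It suffices to show that the resulting agent $j$ is regular, because then part~(ii) gives $|S|<3d$.

We have $n(1-c_j(e))<c_j(M)\le2n/3+d$, so $c_j(e)>1/3-d/n>\theta$. Hence no chore of $B_1\cup\dots\cup B_n\cup\{e\}$ is small for $j$. Each $B_h$ costs her more than $2/3$. This gives the first two conditions.

For the third, note that $c_j(g)\ge\omega_j(g)/4$ for every chore $g$. We claim that
\[
c_j(B_h)\ge\frac23+\frac{\omega_j(B_h)-2}{8}.
\]
For weight at most $2$, this follows from $c_j(B_h)>2/3$. A set of weight $3$ costs more than $\min\{3\theta,\theta+1/2\}\ge4/5>2/3+1/8$. For weight $\omega\ge4$, we use $\omega/4\ge2/3+(\omega-2)/8$. Summing over $h$, and adding the chores outside the sets $B_h$, we get
\[
\frac{2n}3+d\ \ge\ c_j(M)\ \ge\ \frac{2n}3+\frac{\omega_j(M)-2n}{8}.\qedhere
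\]
\end{proof}

Let $T$ consist of the $7d$ regular agents with the smallest $m_i$, and let $m^*=\max_{i\in T}m_i$. Then $n<m^*\le2n+8d$. Let $G$ be the set of all other regular agents. We have $|G|>n-10d$, and no chore of $[m^*]$ is small for an agent of $G$. The agents of $T$ will absorb the \emph{tail} $M\setminus[m^*]$. Feige and Grinberg~\cite{FGa} also reserve agents according to their number of small items, in a setting with goods.

\begin{lemma}\label{lem:tail}
The tail can be partitioned into sets $R_i$, $i\in T$, with $c_i(R_i)\le\theta$.
\end{lemma}
\begin{proof}
Perform $7d$ rounds. In each, take the longest initial segment of the remaining tail that costs at most $\theta$ to some unserved agent of $T$, and assign it to her. Suppose that a chore is left over, and let $i$ be the agent served last. Every segment $R$ is nonempty, since all tail chores are small for all agents of $T$. Together with the next chore, $R$ costs $i$ more than $\theta$. That chore costs her at most $c_i(R)$, so $c_i(R)>\theta/2$. The tail then costs her more than $7d\cdot\frac3{20}>d$, contradicting regularity.
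\end{proof}

We next divide $[m^*]$. Put
\[
s=\max\{0,2n-m^*\},\qquad y=\max\{0,m^*-2n\},\qquad n'=n-s,\qquad k=\min\{n',16d\}.
\]
Then $n'\ge1$ and $y\le8d$, and the set $M'=\{s+1,\dots,m^*\}$ has $2n'+y$ chores. Let
\[
Q=\{s+8d+1,\ \dots,\ s+8d+2(n'-k)\},\qquad C=M'\setminus Q .
\]
The set $Q$ is empty if $k=n'$. Otherwise $M'$ has $8d$ chores before $Q$ and $24d+y$ chores after it. In both cases $|C|=2k+y\le40d$.

Split $Q$ into consecutive pairs. These pairs and the singletons $\{1\},\dots,\{s\}$ are the \emph{plain} bundles. There are $n-k$ of them. The plain bundles, the core $C$ and the tail together partition $M$.

\begin{lemma}\label{lem:core}
Every agent $i\in G$ accepts every plain bundle, and can partition $C$ into $k$ acceptable bundles of at most three chores each.
\end{lemma}
\begin{proof}
Let $h$ be the number of chores in $M'$ that are large for $i$. Regularity gives $h_i\le2n+8d-m^*=s-y+8d$. Together with $y\le8d$, this yields $h+y\le8d$. In particular, all chores of $Q$ are medium, so $i$ accepts the plain pairs. She accepts every singleton by splittability.

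Start with a partition of $[m^*]$ into $n$ bundles that $i$ accepts. While there are fewer than twice as many chores as bundles, some bundle has at most one chore. Exchange its content for the first remaining chore, and delete the resulting singleton. All other bundles stay acceptable. After $s$ such steps, we have a partition of $M'$ into $n'$ acceptable bundles.

Since $\theta\ge3/10$, an acceptable bundle has weight at most $3$, and so it has at most three chores of $M'$. The total weight is $2n'+y+h$. If some bundle has weight at most $1$, then another has weight $3$, and we move a medium chore from the latter to the former. Both stay acceptable, as any two medium chores are acceptable. We repeat this until all weights are $2$ or $3$. Then exactly $y+h\le8d$ bundles have weight $3$, and they hold at most $24d$ medium chores. All other medium chores lie in \emph{medium pairs}, that is, bundles of two medium chores.

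If a medium chore in a bundle of weight $3$ precedes a chore in a medium pair, exchange the two. Both bundles stay acceptable. When no such exchange remains, the medium chores in bundles of weight $3$ are among the last $24d$ chores of $M'$. So $Q$ is covered by medium pairs. The chores in medium pairs can be re-paired arbitrarily, and we do this so that $n'-k$ of the pairs partition $Q$. The other $k$ bundles partition $C$.
\end{proof}

\begin{lemma}\label{lem:rainbow}
The core $C$ can be partitioned among $k$ distinct agents of $G$ so that each accepts her bundle.
\end{lemma}
\begin{proof}
Note that $|G|\ge n/2\ge k$. If $n\ge32td$, then $G$ contains at least $n/(2t)\ge16d\ge k$ agents of one type. They can share the partition given by Lemma~\ref{lem:core}.

Now let $n\ge800d^2$. A \emph{stem} is a set of one or two chores of $C$ that does not contain the last chore of $C$. An \emph{extension} of a stem $\sigma$ is a set $\sigma\cup\{g\}$ with $g\in C$ and $g>\max\sigma$. The number of stems is
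\[
\binom{|C|}{2}\le\binom{40d}{2}=800d^2-20d<|G| .
\]
Go through the stems in any order. For each stem, appoint as its representative an agent who accepts the most extensions of it, among the agents of $G$ not yet appointed. Some agent $i\in G$ is never appointed.

Because the profile is ordered, the sets of extensions of a fixed stem that different agents accept are nested. So the representative of a stem accepts every extension of it that $i$ accepts.

Take the partition of $C$ that Lemma~\ref{lem:core} gives for $i$. Each bundle with two or three chores extends the stem obtained by deleting its last chore. Disjoint bundles have different stems, and hence different representatives. Give each such bundle to the representative of its stem. The remaining bundles have at most one chore, and can go to any unused agents of $G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
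Allocate $C$ by Lemma~\ref{lem:rainbow}. This leaves $n-k$ agents and $n-k$ plain bundles. Let the irregular agents and the agents of $T$ each choose, in turn, a cheapest remaining plain bundle. There are fewer than $10d$ of these agents, so each chooses from at least $n-26d$ disjoint bundles. By~\eqref{eq:theta}, her bundle costs her at most
\[
\frac{2n/3+d}{n-26d}=1-\theta .
\]
Each agent $i\in T$ also takes the set $R_i$ of Lemma~\ref{lem:tail}, and her total cost is at most $1$. The agents still unserved belong to $G$, and by Lemma~\ref{lem:core} they accept the remaining plain bundles, one each. All chores are now allocated and every agent accepts her bundle. This contradicts the choice of a counterexample.
\end{proof}

\end{document}
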